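# Black-Box Generalization Bounds for Strongly Mixing and Arbitrary Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

With β-mixing data, any algorithm designed for i.i.d. samples can be used unchanged, since points taken far enough apart are nearly independent. This paper determines what remains of that principle under α-mixing, and with no mixing at all. We give an explicit random choice of observation times under which every algorithm that does not memorize its training points generalizes, for every bounded loss. On an arbitrary sequence, its training error predicts its error on later points. On a stationary α-mixing sequence, it predicts the true risk. The failure probability is the algorithm's memorization probability, and under α-mixing this is exact for every algorithm. The bounds apply to private, replicable and finite-information algorithms. In particular, private learnability implies online learnability for every bounded loss. For private algorithms, the effective size of a sample of length $m$ is a power of $\log^* m$, and we prove that this cannot be avoided.

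## 1 Introduction

Most learning guarantees are proved for independent and identically distributed (i.i.d.) samples, while observations collected over time are dependent. The most useful way to close this gap is a reduction that carries i.i.d. guarantees over to dependent data without looking inside the algorithm or the hypothesis set.

For β-mixing sequences, the independent block technique of Yu [27] is such a reduction. Mohri and Rostamizadeh [22] used it to extend Rademacher complexity and margin bounds, and mentioned α-mixing as a more general scenario. There the technique fails, since well-separated points need not be close to independent in total variation. The available results treat particular algorithms, such as support vector machines [25], or classes with small bracketing entropy; see Dedecker et al. [6] for the most recent bounds. Guarantees based on a property of the algorithm have required other assumptions: φ- or β-mixing for uniform stability [23], and weak Gibbs dependence for differential privacy [17].

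This paper gives a reduction that needs no β-mixing. We observe the sequence at random times whose gaps live on many scales, and run the algorithm on points resampled from these observations. The outcome is governed by one i.i.d. quantity, the *memorization probability* $\mathrm{mem}(A)$. Informally, it is the probability that the output of $A$ carries an unbounded amount of information about its sample. We prove the following.

- On every deterministic sequence, the training error is close to the error on later test points, except with probability about $\mathrm{mem}(A)$ (Theorem 1).
- On every stationary α-mixing sequence, it is also close to the true risk, with the same failure probability (Theorem 2).
- For every algorithm and every choice of times, some α-mixing process and loss cause complete overfitting with probability about $\mathrm{mem}(A)$ (Theorem 3).
- The reduction needs a sequence of tower-type length, and so does any other method (Theorem 4).

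Thus an algorithm can be made to generalize in this way on all α-mixing data, for all losses, exactly when it does not memorize. To our knowledge, this is the first reduction for α-mixing that makes no assumption on the hypothesis set and none on the loss beyond boundedness.

Theorem 1 also shows that every privately learnable problem with a bounded loss is online learnable. This implication was proved for binary classification by Alon et al. [1]. It was then extended to finitely many labels and regression [14], to partial concepts and infinite label sets through Ramsey theorems for trees [10], and to list learning [13]. Those proofs bound a dimension specific to each setting. A black-box reduction was known for pure privacy in classification [11]. Ours is black-box, allows approximate privacy, and holds for every bounded loss.

Several ideas come from earlier work. Comparing the losses of test points placed at different positions in an ordered sample is the method of [1], used for PAC-Bayes bounds in [19]. Random increasing sequences with nearly indistinguishable subsequences were constructed by Gravin et al. [12], and a related recursion appears in [5]. Our use of Hilbert's inequality is the classical argument for the triangular projection [18]. For a fixed function or a finite class, prediction on arbitrary sequences at a random time and scale was studied in [8, 24].

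Section 2 defines the scenario and the memorization probability. Section 3 constructs the observation times and shows that a non-memorizing algorithm cannot exploit their order. Section 4 contains the generalization bounds, their consequences and the lower bounds.

## 2 Preliminaries

Examples lie in $\mathcal Z$ and outputs in $\mathcal W$, both standard Borel spaces. The loss $\ell\colon\mathcal W\times\mathcal Z\to[0,1]$ is any measurable function. We write $[N]=\{1,\dots,N\}$, and $\log^*$ for the iterated logarithm.

### 2.1 Dependent Sequences

A sequence $(Z_t)_{t\in\mathbb Z}$ is *stationary* if its law is invariant under shifts of time. The *risk* of an output $w$ is then $R(w)=\mathbf E[\ell(w,Z_1)]$.

**Definition 1** (α-mixing)**.** *For $a\ge1$, let*
$$\alpha(a)=\sup\big|\Pr[E\cap F]-\Pr[E]\Pr[F]\big|,$$
*where the supremum is over $t$, $E\in\sigma(Z_s:s\le t)$ and $F\in\sigma(Z_s:s\ge t+a)$. The sequence is α-mixing, or strongly mixing, if $\alpha(a)\to0$.*

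### 2.2 Memorization

An *algorithm* $A$ is a Markov kernel that maps a sample $S\in\mathcal Z^n$ to a distribution $A(S)$ on $\mathcal W$. Throughout, $Q$ denotes a finitely supported distribution on $\mathcal Z$. The output law and the expected risk on i.i.d. data are
$$A_Q=\mathop{\mathbf E}_{S\sim Q^n}[A(S)],\qquad R_A(Q)=\mathop{\mathbf E}_{w\sim A_Q,\;z\sim Q}[\ell(w,z)].$$

For distributions $p,q$ on $\mathcal W$ and $K\ge1$, let $p\wedge Kq$ be the largest measure below both $p$ and $Kq$, and set
$$D_K(p\|q)=\sup_E\big(p(E)-Kq(E)\big)=1-(p\wedge Kq)(\mathcal W).$$
For $K=1$ this is the total variation distance.

**Definition 2** (Memorization)**.** *Let*
$$\mathrm{mem}_K(A)=\sup_Q\mathop{\mathbf E}_{S\sim Q^n}\big[D_K(A(S)\|A_Q)\big],\qquad \mathrm{mem}(A)=\inf_{K\ge1}\mathrm{mem}_K(A).$$

The condition $\mathrm{mem}_K(A)\le\lambda$ says that the $\lambda$-approximate max-information [9] between an i.i.d. sample and the output is at most $\log K$. We do not need $\log K$ to be small compared with $n$. Any finite value will do.

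Randomly permuting the input leaves $A_Q$ unchanged and, by convexity, does not increase $\mathrm{mem}_K$. We therefore assume that $A$ is symmetric.

The next proposition collects standard sources of non-memorizing algorithms. Statements similar to (iii) are in [3, 15]. Recall that $A$ is *$(\varepsilon,\delta)$-private* if $A(S)(E)\le e^\varepsilon A(S')(E)+\delta$ for all $E$ whenever $S$ and $S'$ differ in one point.

**Proposition 1.**

*(i) Suppose that $\mathbf E[D_1(A(S)\|A(S'))]\le\rho$ for all $Q$ and independent $S,S'\sim Q^n$, as holds for $\rho$-replicable algorithms [15]. Then $\mathrm{mem}_1(A)\le\rho$.*

*(ii) If the mutual information between sample and output is at most $I<\infty$ for all $Q$, then $\mathrm{mem}_K(A)\le(I+1)/\ln K$ for $K>1$. Hence $\mathrm{mem}(A)=0$.*

*(iii) Let $A$ be $(1,\delta)$-private. Let $A'$ take $n'\ge n$ points and run $A$ on a uniformly random $n$ of them. Then $A'_Q=A_Q$ and $\mathrm{mem}_1(A')\le\sqrt{2n^2/n'+2n\delta}$.*

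*Proof.* Part (i) follows from convexity.

For (ii), let $\xi$ be the logarithm of the density of the joint law of sample and output with respect to the product of the marginals. Under the joint law, $\mathbf E[\xi]\le I$ and $\mathbf E[\xi_-]\le1/e$. The expectation in Definition 2 is at most $\Pr[\xi>\ln K]$, and Markov's inequality for $\xi_+$ gives the claim.

For (iii), amplification by subsampling [2] shows that $A'$ is $(\varepsilon',\delta')$-private with $\varepsilon'=\ln(1+(e-1)n/n')\le2n/n'$ and $\delta'=n\delta/n'$. Let $p,q$ be its output densities on neighboring samples. Where $p\ge q$, put $\bar p=\min(p,e^{\varepsilon'}q)$. The derivative of $(\sqrt p-\sqrt q)^2$ in $p$ is at most 1, so
$$(\sqrt p-\sqrt q)^2\le(\sqrt{\bar p}-\sqrt q)^2+(p-\bar p)\le\tfrac14\varepsilon'^2p+(p-e^{\varepsilon'}q)_+.$$
Adding the symmetric bound gives $\int(\sqrt p-\sqrt q)^2\le\varepsilon'^2/2+2\delta'$.

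Now apply the Efron–Stein inequality pointwise to the square root of the output density. For two independent samples, it bounds the expectation of the same integral by $n'(\varepsilon'^2/2+2\delta')\le 2n^2/n'+2n\delta$. Total variation is at most the square root of this integral, so (i) applies. □

## 3 Proof Components

The proof has three steps. We first choose observation times so that any two subsequences of the same length have nearly the same law. Only the order of the points then distinguishes the sample from an exchangeable one. Next we show that inner products cannot detect this order. Finally, we express the loss of the algorithm as an inner product, up to its memorization probability.

Fix $n\ge1$, $K\ge1$ and an accuracy $\gamma\in(0,1)$. Set
$$\theta=\frac{\gamma^3}{10},\qquad k=\Big\lceil\frac{3Kn^2}{\theta}\Big\rceil,\qquad L=\Big\lceil e^{1+2\pi\sqrt Kk^2/\theta}\Big\rceil,\qquad M=3k+L,\qquad B=\Big\lceil\frac{32k^2(k+2)^2}{\theta}\Big\rceil.$$

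### 3.1 Observation Times

We define random increasing sequences $\tau^r=(\tau^r_1,\dots,\tau^r_M)$ with values in $[N_r]$. Start from $\tau^0_i=i$ and $N_0=M$. Given $\tau^r$, independently draw $U$ uniformly from $[B^{N_r+1}]$ and each gap $g_i$ uniformly from $[B^{\tau^r_i}]$. Let
$$\tau^{r+1}_i=U+g_1+\dots+g_i,\qquad N_{r+1}=B^{N_r+2}.$$
Since $\tau^r$ is increasing, $g_1+\dots+g_i\le2B^{\tau^r_i}$, so the values do lie in $[N_{r+1}]$.

The *observation times* are $\tau=\tau^{k+2}$, and $N=N_{k+2}$. They depend only on $(n,K,\gamma)$, and
$$\log^*N=O(k)=O(Kn^2/\gamma^3).\tag{1}$$

**Lemma 1.** *Any two increasing subsequences of $\tau$ of the same length, at most $k+2$, have laws within total variation distance $\eta=\theta/(8k^2)$.*

*Proof.* Let $\eta_r$ be the largest such distance for subsequences of $\tau^r$ of length at most $r$, so that $\eta_0=0$. Fix $i_0<\dots<i_s$ with $s\le r$. Describe the corresponding subsequence of $\tau^{r+1}$ by its first term and its $s$ successive differences.

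Given $\tau^r$ and all gaps, the first term is $U$ shifted by at most $2B^{N_r}$. Replacing it by $U$ changes the law by at most $2/B$.

Next, condition on $\tau^r$ and on the gaps other than $g_{i_1},\dots,g_{i_s}$. The $j$th difference is $g_{i_j}$ shifted by at most $2B^{\tau^r_{i_j}-1}$. Removing each shift changes the law by at most $2/B$.

The description is thus within $2(r+1)/B$ of $(U,g_{i_1},\dots,g_{i_s})$. The law of this vector is the image of the law of $(\tau^r_{i_1},\dots,\tau^r_{i_s})$ under a Markov kernel that does not depend on the indices. Hence $\eta_{r+1}\le\eta_r+4(r+1)/B$, and $\eta_{k+2}\le4(k+2)^2/B\le\eta$. □

### 3.2 Exchange Inequality

Call a function $f(x,y)$ *Hilbertian* if it is a pointwise limit of functions $\langle u(x),v(y)\rangle$, where $u,v$ are measurable maps into a separable Hilbert space with $\sup\|u\|\cdot\sup\|v\|\le\sqrt K$. We use two examples.

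**(H1)** The function $(p,q)\mapsto(p\wedge Kq)(\mathcal W)$ is Hilbertian. Indeed, for a finite partition $(E_c)$ of $\mathcal W$, the sum $\sum_c\min(p(E_c),Kq(E_c))$ is the inner product of the indicators of
$$\{(c,t):0<t<p(E_c)\}\quad\text{and}\quad\{(c,t):0<t<Kq(E_c)\}.$$
Their norms are $1$ and $\sqrt K$. Now pass to the limit along refining partitions that generate the σ-algebra.

**(H2)** For fixed $q$ and $\phi\colon\mathcal W\times\mathcal Z\to[-1,1]$, the function
$$\big((p,z),z'\big)\mapsto\int\phi(w,z)\,\phi(w,z')\,(p\wedge Kq)(dw)$$
is Hilbertian. The density $f_p$ of $p\wedge Kq$ with respect to $q$ satisfies $0\le f_p\le K$ and $\int f_p\,dq\le1$. So $u=f_p\,\phi(\cdot,z)$ and $v=\phi(\cdot,z')$ have norms at most $\sqrt K$ and $1$ in $L^2(q)$.

Strong mixing will enter only through the following covariance inequality. It is stated in [7] for inner products and extends to their limits by dominated convergence.

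**Lemma 2** ([7])**.** *Let $X$ be a function of $(Z_s)_{s\le t}$ and $Y$ a function of $(Z_s)_{s\ge t+a}$. Let $Y'$ be a copy of $Y$ independent of $X$. For every Hilbertian $f$,*
$$\big|\mathbf E[f(X,Y)]-\mathbf E[f(X,Y')]\big|\le10\sqrt K\,\alpha(a).$$

For a tuple $i=(i_1,\dots,i_r)$ of distinct indices in $[M]$, write $\tau_i=(\tau_{i_1},\dots,\tau_{i_r})$.

**Lemma 3** (Exchange inequality)**.** *Let $F\colon[N]^r\to[-1,1]$ with $r\le k+2$. Suppose that $F$ is Hilbertian in its $b$th and $c$th arguments whenever the others are fixed. Let $i,i'$ be tuples of distinct indices with the same relative order, except that entries $b$ and $c$ are adjacent in that order and are exchanged. Then*
$$\big|\mathbf E[F(\tau_i)]-\mathbf E[F(\tau_{i'})]\big|\le\theta/k^2.$$
*The same bound holds for any $F\colon[N]^r\to[-1,1]$ if $i$ and $i'$ have the same relative order.*

*Proof.* The last statement follows from Lemma 1, which gives the bound $2\eta$.

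For the first, assume $i_b<i_c$. Since $M\ge k+L$, we can place the other $r-2$ indices in $[M]$ in their given order while leaving a window of $L$ consecutive indices where entries $b$ and $c$ belong. For $x\ne y$ in this window, let $f(x,y)$ be the expectation of $F$ with $\tau_x$ in position $b$ and $\tau_y$ in position $c$. By Lemma 1, $f(x,y)$ is within $2\eta$ of $\mathbf E[F(\tau_i)]$ if $x<y$, and within $2\eta$ of $\mathbf E[F(\tau_{i'})]$ if $x>y$.

Hilbert's inequality states that the matrix with entries $1/(x-y)$ and zero diagonal has operator norm at most $\pi$. The same bound holds for its action on sequences in a Hilbert space. Applying it for each value of $\tau$ and averaging gives
$$\Big|\sum_{x>y}\frac{f(x,y)-f(y,x)}{x-y}\Big|\le\pi\sqrt K\,L.$$
Moreover, $\sum_{x>y}1/(x-y)=\sum_{d=1}^{L-1}(L-d)/d\ge L(\ln L-1)$. Therefore
$$\big|\mathbf E[F(\tau_i)]-\mathbf E[F(\tau_{i'})]\big|\le4\eta+\frac{\pi\sqrt K}{\ln L-1}\le\frac\theta{k^2}.\qquad\square$$

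### 3.3 Domination of the Output

Fix a sequence $z_1,\dots,z_N$, and let $Y_i=z_{\tau_i}$ and $\lambda=\mathrm{mem}_K(A)$. For a set $I\subset[M]$ of size $n$, let $p_I=A((Y_i)_{i\in I})$. For a set $G\subset[M]$ of size $k-n$, let $q_G$ be the average of $p_I$ over the $n$-subsets $I$ of $G$.

Definition 2 implies that $Kq_G$ dominates most of $p_I$ when $I$ and $G$ are randomly interleaved. The next lemma shows that this stays true in any arrangement, including when $G$ lies entirely after $I$.

**Lemma 4.** *For all disjoint $I,G\subset[M]$ of sizes $n$ and $k-n$,*
$$\mathbf E[D_K(p_I\|q_G)]\le\lambda+2\theta.$$

*Proof.* Let $Q$ be the empirical distribution of $Y_1,\dots,Y_k$. A sample from $Q^n$ is obtained from $n$ independent uniform indices in $[k]$, and these are distinct except with probability at most $n^2/k$. By Definition 2, the average of $D_K(p_I\|A_Q)$ over the $n$-subsets $I\subset[k]$ is therefore at most $\lambda+n^2/k$.

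For each such $I$, the random indices are distinct and avoid $I$ except with probability at most $2n^2/k$. Hence $A_Q$ and $q_{[k]\setminus I}$ are within $2n^2/k$ in total variation. It follows that the average of $D_K(p_I\|q_{[k]\setminus I})$ is at most $\lambda+3Kn^2/k\le\lambda+\theta$, for every value of $\tau$. So some pair $(I,G)$ has $\mathbf E[D_K(p_I\|q_G)]\le\lambda+\theta$.

The quantity $1-D_K(p_I\|q_G)$ is a function of $k$ observation times, symmetric within $I$ and within $G$. By (H1), it is Hilbertian in any one time from $I$ and any one from $G$. Any two interleavings of $I$ and $G$ are connected by at most $n(k-n)\le k^2$ adjacent exchanges of such times. By Lemma 3, the expectations for any two pairs $(I,G)$ differ by at most $\theta$. □

From now on, $G=\{2k+1,\dots,3k-n\}$. On the dominated part of the output, the positions of the test points do not matter.

**Lemma 5.** *Let $q$ be the measure $q_G$ computed with the same times $\tau$ from any fixed sequence $z'_1,\dots,z'_N$. Let $\phi\colon\mathcal W\times\mathcal Z\to[-1,1]$. For an $n$-set $I\subset[2k]$ and distinct $j,j'\in[2k]\setminus I$, define*
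$$c(I,j,j')=\mathbf E\Big[\int\phi(w,Y_j)\,\phi(w,Y_{j'})\,(p_I\wedge Kq)(dw)\Big].$$
*Then any two values of $c$ differ by at most $\theta$.*

*Proof.* The integral is a function of $k+2$ observation times. It is symmetric within $I$ and in $(j,j')$. Once the times in $G$ are fixed, so is $q$. By (H2), the integral is then Hilbertian in any one time from $I$ and either of $\tau_j,\tau_{j'}$. The indices in $G$ always come last. Any two arrangements of $I$ and $\{j,j'\}$ are connected by at most $2n\le k^2$ adjacent exchanges of this kind, so Lemma 3 applies. □

## 4 Non-i.i.d. Generalization Bounds

### 4.1 General Bounds

The reduction is as follows. Given $z_1,\dots,z_N$, draw $\tau$ and let $\widehat Q$ be the empirical distribution of $Y_1,\dots,Y_k$. Run $A$ on $n$ independent draws from $\widehat Q$, and call the output $W$. Define the training and test errors
$$\widehat R(w)=\frac1k\sum_{j=1}^k\ell(w,Y_j),\qquad\widehat R_{\rm test}(w)=\frac1k\sum_{j=k+1}^{2k}\ell(w,Y_j).$$
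Every test point comes after every training point.

Conditionally on $\widehat Q$, the algorithm receives an i.i.d. sample, and $\widehat R$ is its true risk for that distribution. So every i.i.d. guarantee for $A$ applies to $\widehat R(W)$. In particular,
$$\mathbf E[\widehat R(W)\mid\widehat Q]=R_A(\widehat Q).\tag{2}$$

Both proofs below use the following form of Chebyshev's inequality. For any function $\Delta$ on $\mathcal W$ and any distributions $p,q$,
$$p\big(|\Delta|>\gamma\big)\le D_K(p\|q)+\gamma^{-2}\int\Delta^2\,d(p\wedge Kq).\tag{3}$$

**Theorem 1** (Arbitrary sequences)**.** *For every algorithm $A$ with sample size $n$, every loss and every sequence $z_1,\dots,z_N$, with probability at least $1-\mathrm{mem}_K(A)-\gamma$,*
$$\big|\widehat R_{\rm test}(W)-\widehat R(W)\big|\le\gamma.$$

*Proof.* The $n$ indices drawn from $[k]$ are independent of $\tau$. They are distinct except with probability at most $n^2/k\le\theta$. Condition on their forming a given $n$-set $I$, so that $W\sim p_I$ given $\tau$.

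Apply (3) with $p=p_I$, $q=q_G$ and $\Delta=\widehat R_{\rm test}-\widehat R$, and take expectations. By Lemma 4, the first term contributes at most $\lambda+2\theta$.

For the second, write $\Delta(w)=\frac1k\sum_{j\le2k}s_j\ell(w,Y_j)$, where the signs $s_j=\pm1$ sum to zero. Take $\phi=\ell$ and $z'=z$ in Lemma 5, and extend the formula for $c(I,j,j')$ to all pairs $j,j'\in[2k]$. With $c_0=c(I,2k-1,2k)$,
$$\mathbf E\int\Delta^2\,d(p_I\wedge Kq_G)=\frac1{k^2}\sum_{j,j'\le2k}s_js_{j'}\big(c(I,j,j')-c_0\big).$$
At most $2k(2n+1)$ pairs have $j=j'$ or meet $I$, and each of these terms is at most 1 in absolute value. By Lemma 5, every other term is at most $\theta$ in absolute value. Since $(2n+1)/k\le\theta$, the right-hand side is at most $6\theta$.

The failure probability is thus at most $\lambda+3\theta+6\theta/\gamma^2\le\lambda+\gamma$. □

**Theorem 2** (Strongly mixing sequences)**.** *Let $(Z_t)$ be stationary, let $\alpha(a)\le\gamma^3/(100\sqrt K)$, and let $m\ge aN$. Given $Z_1,\dots,Z_m$, apply the reduction to $z_t=Z_{at}$. Then, for every algorithm $A$ with sample size $n$ and every loss, with probability at least $1-\mathrm{mem}_K(A)-\gamma$,*
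$$\big|R(W)-\widehat R(W)\big|\le\gamma.$$

*Proof.* By the choice of $a$, the bound in Lemma 2 is at most $\theta$. As before, at a cost of $\theta$ in probability, we condition on the drawn indices forming a given $n$-set $I\subset[k]$.

We first make the dominating measure independent of the data. Let $Z'$ be an independent copy of the process, and let $q'$ be the measure $q_G$ computed from $Z'$ with the same $\tau$. Given $\tau$, the measures $p_I$ and $q_G$ depend on parts of $Z$ at least $a$ time steps apart, and $q'$ is an independent copy of $q_G$. Lemma 2 with (H1), followed by Lemma 4 conditionally on $Z$, gives
$$\mathbf E[D_K(p_I\|q')]\le\mathbf E[D_K(p_I\|q_G)]+\theta\le\lambda+3\theta.\tag{4}$$

Now let $\phi(w,z)=\ell(w,z)-R(w)$ and $\Delta=\widehat R-R=\frac1k\sum_{j\le k}\phi(\cdot,Y_j)$. Let $\bar c(j,j')$ be the quantity $c(I,j,j')$ of Lemma 5 for $q=q'$, averaged over $Z$ and $Z'$.

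Fix $j\in[k]\setminus I$ and condition on $\tau$ and $Z'$. This fixes $q'$ and does not change the law of $Z$. The point $Y_{2k}$ comes at least $a$ steps after $Y_1,\dots,Y_k$. Replacing it by an independent copy makes the expectation vanish, because $\mathbf E[\phi(w,Z_1)]=0$ for every $w$. Lemma 2 with (H2) thus gives $|\bar c(j,2k)|\le\theta$.

By Lemma 5, applied conditionally on $Z$ and $Z'$, it follows that $|\bar c(j,j')|\le2\theta$ for all distinct $j,j'\in[k]\setminus I$. The remaining pairs form a fraction at most $(2n+1)/k\le\theta$ of $[k]^2$. Hence
$$\mathbf E\int\Delta^2\,d(p_I\wedge Kq')\le3\theta.\tag{5}$$
By (3), (4) and (5), the failure probability is at most $\lambda+4\theta+3\theta/\gamma^2\le\lambda+\gamma$. □

Theorem 2 uses a single mixing coefficient and requires no rate of decay.

### 4.2 Learning Guarantees

Many i.i.d. guarantees have the form
$$R_A(Q)\le\inf_{h\in H}\mathop{\mathbf E}_{z\sim Q}[b_h(z)]\quad\text{for all }Q,\tag{6}$$
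with measurable $b_h\colon\mathcal Z\to[0,\infty]$. Agnostic learning corresponds to $b_h=\ell(h,\cdot)+\epsilon$. For realizable learning, $b_h$ equals $\epsilon$ where $h$ has zero loss and $\infty$ elsewhere. For margin guarantees, $b_h$ is a margin loss plus a complexity penalty.

The reduction gives a forecaster. At time $t$, draw $\tau$ and a uniform $j\in\{k+1,\dots,2k\}$, and put $u=t-\tau_j$. If $u\ge0$, run $A$ on $n$ independent draws from the past points $z_{u+\tau_1},\dots,z_{u+\tau_k}$ and call the output $W_t$. Otherwise let $W_t$ be arbitrary.

**Corollary 1.** *Suppose that (6) holds, and let $\lambda'=\mathrm{mem}_K(A)+2\gamma$.*

*(i) For every sequence $z_1,\dots,z_T$,*
$$\sum_{t=1}^T\mathbf E[\ell(W_t,z_t)]\le\inf_{h\in H}\sum_{t=1}^Tb_h(z_t)+\lambda'T+N.$$

*(ii) For every stationary process, mixing or not, and every $m\ge N$,*
$$\mathbf E[\ell(W_{m+1},Z_{m+1})]\le\inf_{h\in H}\mathbf E[b_h(Z_1)]+\lambda'.$$

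*(iii) Under the assumptions of Theorem 2,*
$$\mathbf E[R(W)]\le\inf_{h\in H}\mathbf E[b_h(Z_1)]+\lambda'.$$

*Proof.* Apply Theorem 1 to the window $z_{u+1},\dots,z_{u+N}$, with output $W^{(u)}$. Together with (2) and (6), it gives, for every $h$,
$$\mathbf E[\ell(W^{(u)},z_{u+\tau_j})]\le\frac1k\sum_{i=1}^k\mathbf E[b_h(z_{u+\tau_i})]+\lambda',\tag{7}$$
where $j$ is uniform in $\{k+1,\dots,2k\}$.

For (i), we may assume $T\ge N$. Sum (7) over $0\le u\le T-N$. For fixed $\tau$ and $j$, the times $u+\tau_j$ cover all but $N-1$ of the rounds, and $W^{(u)}$ has the law of the forecaster's output in round $u+\tau_j$. For fixed $\tau$ and $i$, the times $u+\tau_i$ are distinct, so the sum of the $b_h$ terms is at most $\sum_tb_h(z_t)$.

For (ii), average (7) with $u=0$ over the process. Given $\tau$ and $j$, stationarity lets us shift time $\tau_j$ to $m+1$.

Part (iii) follows from Theorem 2, (2) and (6), since each $Y_i$ has the law of $Z_1$. □

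**Corollary 2** (Private learning implies online and non-i.i.d. learning)**.** *Let $H\subset\mathcal W$, and let the loss be any bounded loss. Suppose there are $(1,\delta_n)$-private algorithms with sample sizes $n\to\infty$ and $n\delta_n\to0$, whose worst-case expected excess risk over $H$ tends to zero. Then:*

*(i) $H$ is online learnable, with regret $o(T)$ uniformly over sequences.*

*(ii) The expected excess loss at the next point can be made to tend to zero uniformly over all stationary processes.*

*(iii) The expected excess risk can be made to tend to zero uniformly over all stationary processes with any prescribed rate of α-mixing.*

*The same statements hold in the realizable setting.*

*Proof.* Use Proposition 1(iii) with $n'=\lceil2n^2/\gamma^2\rceil$, and apply Corollary 1 to $A'$ with $K=1$. This gives $\lambda'\le\sqrt{2n\delta_n}+3\gamma$, which is arbitrarily small for large $n$ and small $\gamma$. The length $N$ depends only on $n$ and $\gamma$. □

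In classification, a mistake tree of depth $T$ forces $T/2$ expected mistakes on some realizable sequence. So part (i) recovers the finiteness of the Littlestone dimension proved in [1, 10], with a weaker quantitative bound.

The condition on $\delta_n$ is nearly the weakest possible. An algorithm that looks at only $\lfloor n\delta_n\rfloor$ random points is $(0,\delta_n)$-private. If $n\delta_n\to\infty$ were allowed, thresholds on the line would therefore qualify, and they are not online learnable.

### 4.3 Lower Bounds

We first show that the failure probability in Theorem 2 is the right one for every algorithm. We append to each example a feature that the algorithm ignores. This does not change $\mathrm{mem}_K$.

**Theorem 3** (Memorization forces overfitting)**.** *Let $A$ be any algorithm with sample size $n$. Let $m\ge n$ and $\epsilon\in(0,1)$, and let $c_1,c_2,\dots$ be positive numbers. There are a finite set $\mathcal U$, a zero-one loss on $\mathcal W\times(\mathcal Z\times\mathcal U)$, and a stationary process $Z_t=(X_t,U_t)$ with $\alpha(a)\le c_a$ for all $a$, with the following property. For any distinct $s_1,\dots,s_n\in[m]$, the output $W\sim A(X_{s_1},\dots,X_{s_n})$ satisfies*
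$$\ell(W,Z_t)=0\ \text{ for all }t\in[m]\qquad\text{and}\qquad R(W)\ge1-\epsilon$$
*with probability at least $\mathrm{mem}(A)-\epsilon$.*

*Proof.* Choose an integer $r$ with $r^{-1/2}\le\min_{a\le2m}c_a$. Let $d=\sum_{|i|\le m}r^{|i|}$ and $K'=2d^n/\epsilon^2$. Pick $Q$ such that
$$\mathop{\mathbf E}_{S\sim Q^n}[D_{K'}(A(S)\|A_Q)]\ge\mathrm{mem}(A)-\epsilon/2.$$
For $S$ in the support of $Q^n$, let $E_S$ attain the supremum defining $D_{K'}(A(S)\|A_Q)$. For other $S$, let $E_S=\emptyset$. Then
$$A_Q(E_S)\le1/K'\ \text{ for all }S,\qquad\mathbf E[A(S)(E_S)]\ge\mathrm{mem}(A)-\epsilon/2.\tag{8}$$

Independently for each $s\in\mathbb Z$, build a chain $V_s(-m),\dots,V_s(m)$ as follows. Let $V_s(0)=X_s\sim Q$. Moving away from 0 in either direction, the next term is an $r$-tuple. It contains the previous term at a uniformly random position, and fresh independent copies of that term elsewhere. Set $Z_t=(V_{t-i}(i))_{|i|\le m}$. This process is stationary. Each $Z_t$ lists $d$ points of $\mathcal Z$, including $X_s$ for every $s$ with $|s-t|\le m$.

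Each $V_s$ is a Markov chain. Given one of its $r$-tuples, the position of the previous term is uniform. So the conditional expectation of a function of that term is an average of $r$ i.i.d. values. Consecutive terms therefore have maximal correlation at most $r^{-1/2}$. By the Markov property, so do the two parts of $V_s$ on either side of any cut. For independent pairs, the maximal correlation of the joint vectors is the largest of the individual ones [26]. Hence $\alpha(a)\le r^{-1/2}$ for all $a$. Also $\alpha(a)=0$ for $a>2m$, so the mixing condition holds.

Let $\ell(w,z)=0$ if $w\in E_S$ for some $n$-tuple $S$ of points listed in $z$, and let $\ell(w,z)=1$ otherwise. The training sample $S$ has law $Q^n$ and is listed in every $Z_t$ with $t\in[m]$. By (8), all these losses vanish with probability at least $\mathrm{mem}(A)-\epsilon/2$.

On the other hand, $W\sim A_Q$, so (8) and a union bound give $\mathbf E[1-R(W)]\le d^n/K'=\epsilon^2/2$. By Markov's inequality, $\Pr[R(W)<1-\epsilon]\le\epsilon/2$. □

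In our reduction the $n$ training times are distinct except with probability $\theta$. The worst-case failure probability in Theorem 2 therefore lies between $\mathrm{mem}(A)-\theta$ and $\mathrm{mem}_K(A)+\gamma$. Both ends tend to $\mathrm{mem}(A)$ as $K\to\infty$ and $\gamma\to0$.

We turn to the length of the sequence. By (1), the proof of Corollary 2 has $\log^*N=O(n^4)$ at fixed accuracy. A private algorithm can thus be run with $n$ of order $(\log^*m)^{1/4}$. Up to the exponent, no method does better, even if it uses the whole sequence and the mixing is exponentially fast.

**Theorem 4** (Effective sample size)**.** *For every $m\ge2$ there is a finite problem with zero-one loss and a family of sets $\mathcal Z_f\subset\mathcal Z$, on each of which some output has zero loss, such that:*

*(a) For every $\delta\in(0,1/2)$, some $(1,\delta)$-private algorithm with sample size polynomial in $\log^*m$ and $\log(1/\delta)$ has $R_A(Q)\le1/10$ for every $Q$ supported on one of the sets $\mathcal Z_f$.*

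*(b) Every algorithm that observes $Z_1,\dots,Z_m$ has expected risk at least $4/5$ for some stationary Markov chain on some $\mathcal Z_f$ with $\alpha(a)\le2^{-a}$.*

*Proof.* Take a connected 18-regular graph with girth greater than $20m$ whose nontrivial eigenvalues are at most $2\sqrt{17}<9$ in absolute value [20]. Let $V$ be its vertex set and $\mathrm{Ball}(v,r)$ its balls. By the girth condition, a ball of radius $4m$ contains at most a tenth of the vertices.

For a bijection $f$ from $V\cup\{*\}$ to a fixed set of labels, let $\mathcal Z_f$ consist of the examples
$$z_f(v)=\big(v,\ f(\mathrm{Ball}(v,m)\cup\{*\})\big),\qquad v\in V,$$
where the second component is an unordered set. An output is either a label or a vertex. A label has zero loss if it belongs to the set in the example. A vertex has zero loss if it is within distance $4m$ of $v$. All other losses equal 1. The label $f(*)$ has zero loss on $\mathcal Z_f$.

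*Proof of (b).* Let $Z_t=z_f(v_t)$, where $(v_t)$ is the stationary random walk. The eigenvalue bound gives $\alpha(a)\le2^{-a}$. Every output other than $f(*)$ has risk at least $9/10$.

Draw $f$ uniformly. The 19 vertices of $\mathrm{Ball}(v_1,1)$ belong to $\mathrm{Ball}(v_t,m)$ for all $t\le m$. Permuting the labels of these vertices and of $*$ thus leaves the sample unchanged. So an algorithm outputs $f(*)$ with probability at most $1/20$. Its expected risk, averaged over $f$, is at least $\frac{19}{20}\cdot\frac9{10}>\frac45$.

*Proof of (a).* We use three known $(1,\delta)$-private procedures for i.i.d. data.

- For any constant $c>0$, from $O(\log(1/\delta))$ draws from a finite set one can list $O(1)$ items that, with probability 0.99, include all items of probability at least $c$ [4].
- A distribution on an ordered set of size $s$ can be learned within Kolmogorov distance 0.01, with probability 0.99, from $\mathrm{poly}(\log^*s,\log(1/\delta))$ draws [5, 16].
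- Among $O(1)$ candidates, one with expected excess risk at most 0.01 can be selected from $O(1)$ draws [21].

Each call uses fresh examples, so the whole algorithm is $(1,\delta)$-private. It suffices to produce $O(1)$ candidates that, with probability 0.99, include one of risk at most $1/50$. We pool the candidates of the two procedures below. Identify $Q$ with a distribution on $V$.

Suppose first that two independent draws are more than $2m$ apart with probability at least $1/50$. The sets of two such examples meet exactly in $f(*)$. We map each pair of examples to its unique common label, if there is one, and list the frequent values. With probability 0.99 the list contains $f(*)$.

Otherwise, some ball $\mathcal T$ of radius $2m$ has mass at least $49/50$. It is a tree, and each of its vertices has risk at most $1/50$. Let $o$ be a centroid of $\mathcal T$, so that each component of $\mathcal T\setminus\{o\}$ carries at most half of the mass of $\mathcal T$.

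A pair of draws defines a *random path*: the shortest path between them if their distance is at most $4m$, and the empty set otherwise. Call the path *good* if both draws lie in $\mathcal T$ and it contains $o$. This has probability at least $\frac12(49/50)^2$.

For two independent random paths, let $\mathcal G$ be the event that both are good, and let $X$ be their number of common vertices. Then $\Pr[\mathcal G]\ge1/5$. Call an integer $D$ *balanced* if
$$\Pr[\mathcal G,\ X\le D]\ge1/20\qquad\text{and}\qquad\Pr[\mathcal G,\ X\ge D]\ge1/20.$$
The balanced values form an interval of positive integers, which contains $X$ with probability at least $1/10$. We privately learn the law of $X$ on $\{0,\dots,4m+1\}$ and draw $D$ from the estimate. Then $D$ is balanced with probability at least $1/20$.

Next, draw a uniformly random ordering of $V$. A *run* takes three fresh random paths. It picks a vertex $y$ common to the first two, and returns the least vertex of the third path within distance $2D$ of $y$. If either vertex does not exist, it returns a failure symbol.

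Suppose $D$ is balanced, and consider two independent runs with the same ordering. With probability at least $20^{-3}$, both of the following hold:

- In each run, the first two paths are good and share at most $D$ vertices. Then $y$ is within distance $D$ of $o$.
- The two third paths are good and share at least $D$ vertices. Then they share $D$ vertices within distance $D$ of $o$.

On this event, the two runs minimize over subsets of $\mathcal T$ that have size at most $4D+1$ and at least $D$ common elements. They return the same vertex with probability at least $1/9$ over the ordering.

Two runs thus return the same vertex of $\mathcal T$ with probability at least $c_0=20^{-3}/9$. Hence, with probability at least $c_0/2$ over the ordering, a run returns some particular vertex of $\mathcal T$ with probability at least $c_0/2$. Privately listing the frequent outputs of runs then finds that vertex with probability 0.99.

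The whole attempt succeeds with a positive constant probability. Repeating it $O(1)$ times, with fresh $D$, ordering and examples, raises this probability to 0.99. □

## 5 Conclusion

We gave a reduction from non-i.i.d. to i.i.d. learning that holds for every bounded loss and does not use β-mixing. It controls the error on later points for arbitrary sequences, and the true risk for stationary α-mixing ones. In the latter case its failure probability is exactly the memorization probability of the algorithm. As a consequence, every privately learnable problem can be learned online and from strongly mixing data.

The results have two limits. First, the required length is of tower type, so they settle what can be learned and do not give practical sample sizes. By Theorem 4, better lengths must use further structure of the problem or the algorithm. Second, memorization characterizes algorithms and not problems. Thresholds on the line have no non-memorizing learner, by Corollary 1, yet they can be learned under α-mixing by bracketing.
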